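\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Noise-uniform approximation of singular posteriors]{Noise-uniform exponential convergence of layered transport approximations for singular posteriors in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 65D15, 41A25, 14P10, 32B20}

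\begin{abstract}
Concentrated densities can be represented by splitting them into layers, pulling each layer back to a cube and approximating it there by a polynomial. We show that, in fixed dimension $d$, the size of such a representation need not depend on the concentration. For a real analytic forward map and prior on a compact box and Gaussian noise, every posterior is approximated to total variation error $\eps$ with $O((\log\log\eps^{-1})^d)$ layers and polynomial degree $O(\log\eps^{-1})$. The constants depend on the model, but not on the data or the noise covariance. No identifiability or nondegeneracy is assumed, so the posterior may concentrate on a curved, disconnected or singular set. For semialgebraic models the constants are polynomial in the number and degrees of the defining polynomials and independent of their coefficients. Each transport is composed of an affine map, the coordinatewise exponential and a map from one of finitely many subanalytic families. The exponential cannot be dropped: for a bilinear model in two dimensions, every fixed subanalytic family of transports fails in the small noise limit if the number of layers and the degree stay bounded.
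\end{abstract}

\maketitle

\section{Overview}

We study how large a functional representation of a posterior density has to be when the observation noise tends to zero.

Eigel, Gruhlke and Marschall~\cite{EGM} proposed an $hp$-method for such densities. The target is pulled back by an inexact transport and split into layers. Each layer is mapped to a tensor domain, where the density is approximated by a polynomial in tensor train (TT) format. Their a priori estimate is expressed through best approximation, rank truncation, sampling and tail errors. It leaves open how these depend on the concentration, and the authors ask which coordinate transformations produce low ranks.

For a likelihood with a single nondegenerate maximizer, the affine map of the Laplace approximation removes the concentration. Many problems are not of this kind. With too few observations, symmetries or redundant parameters, the posterior concentrates near a set that can be curved, disconnected or singular. Moreover, the type of this set changes with the data.

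Our main result, Theorem~\ref{thm:main}, covers all these cases with one bound. Fix a real analytic model on a compact box in $\R^d$. For all data and all Gaussian noise covariances, total variation error $\eps$ is reached with
\[
 N\le C\,\bigl(\log\eps^{-1}\,\log\log\eps^{-1}\bigr)^d
\]
coefficients, where $C$ depends only on the model. Up to the iterated logarithm, this is the usual count for polynomial approximation of one analytic function with no concentration at all. For semialgebraic models of complexity $k$ we obtain $C\le k^{c(d)}$. If polyhedra are accepted as reference domains in place of cubes, then for given data the same layers and polynomials serve all noise levels (Theorem~\ref{thm:all}).

The format of~\cite{EGM} has to be enlarged for this. Each layer gets its own transport, and this transport contains an exponential. The reason is visible for $\exp(-y_1^2y_2^2/2\sigma^2)$ on the unit square, whose mass is spread evenly over about $\log\sigma^{-1}$ scales of $y_1$. In logarithmic coordinates one affine map covers all these scales. A subanalytic map sees only boundedly many of them. Theorem~\ref{thm:lower} turns this into a lower bound, which applies in particular to polynomial transports of fixed degree combined with polar coordinates on bounded shells.

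Noise-robust methods built on the Laplace approximation are analysed in~\cite{SSW}. Polynomial transports for a nondegenerate mode in growing dimension are constructed in~\cite{KK}, and TT ranks of Gaussian densities are bounded in~\cite{RDGS}. The deep transports of~\cite{CD} approach a concentrated target through a sequence of intermediate densities. For a fixed positive analytic density on a cube, Zech and Marzouk~\cite{ZM} prove the rate $\exp(-\beta N^{1/d})$, with constants depending on the density. Watanabe~\cite{W} uses resolution of singularities to derive the asymptotics of singular posteriors for a fixed true distribution. To our knowledge, no exponential rate that is uniform in noise and data was known for general analytic models. The goal of robust exponential convergence and the use of geometric meshes come from $hp$ finite elements, see e.g.~\cite{MS}.

The geometric part of the proof builds on the principle that functions in a subanalytic family are piecewise monomials times units. It is due to Parusi\'nski~\cite{P} and Lion and Rolin~\cite{LR}, and it underlies the uniform parametrizations of~\cite{CPW}. The closest earlier work is the theory of complex cells of Binyamini and Novikov~\cite{BN}. It gives such a monomialization with polynomial complexity in the algebraic case, and it identifies a $\log\log$ obstruction to uniform holomorphic charts for hyperbolas. Proposition~\ref{prop:cells} is a real, logarithmic relative of these results. The parametrization theorems derived in~\cite{CPW,BN} bound the derivatives of the charts. A posterior requires control of the Jacobian relative to a mass that can be arbitrarily small. Our additional step is an $hp$-approximation in logarithmic coordinates which has small relative error on polyhedra of arbitrary size.

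The dimension is fixed throughout, and we do not claim to avoid the curse of dimensionality. For general analytic models the constants are not explicit.

\bigskip

Section~\ref{sec:rep} introduces the targets and the format. Section~\ref{sec:log} constructs the coordinates. The convergence results and the lower bound are proved in Section~\ref{sec:error}. Section~\ref{sec:alg} describes the reconstruction from point values, and Section~\ref{sec:app} treats Bayesian inversion, moments and marginals.

\section{Density representation}\label{sec:rep}

We write $c(d)$ for constants depending only on $d$, and $\poly(\cdot)$ for polynomials depending only on $d$. For an accuracy $0<\eps\le e^{-3}$ we set
\[
 \Lambda:=\log(1/\eps).
\]

\subsection{Target densities}
\emph{Subanalytic} always means globally subanalytic, see~\cite{DM}. This class contains the semialgebraic functions and the restrictions to compact boxes of functions that are real analytic near the box. It is closed under first-order definitions, hence under composition, inversion and differentiation. It does not contain $\exp\colon\R\to\R$. A family $(\phi_\vartheta)$ is subanalytic if $(\vartheta,x)\mapsto\phi_\vartheta(x)$ is. The finite-dimensional parameter $\vartheta$ may range over an unbounded set.

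A semialgebraic map has \emph{complexity} at most $k$ if its graph is a Boolean combination of at most $k$ polynomial inequalities of degree at most $k$. The coefficients are arbitrary real numbers.

\begin{assumption}\label{ass}
The functions $\rho,V\colon\R^d\to[0,\infty)$ satisfy one of the following.
\begin{itemize}
\item[(A)] $(\rho,V)=(\rho_\vartheta,V_\vartheta)$ is a member of a fixed subanalytic family.
\item[(S)] $\rho$ and $V$ are semialgebraic of complexity at most $k$, where $k\ge2$.
\end{itemize}
\end{assumption}

The target is $f:=\rho e^{-V}$. If $0<Z:=\int f<\infty$, we write $\pi$ for the probability measure with density $f/Z$.

The letter $C$ denotes constants that depend only on the family in case (A), and that are at most $k^{c(d)}$ in case (S). In case (A), a map is \emph{admissible} if it is the member with parameter $\vartheta$ of one of finitely many subanalytic families, which are determined by the given family. In case (S), it is admissible if it is semialgebraic of complexity at most $C$. Neither notion involves $\eps$.

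\subsection{Layer based representation}
Let $\Delta:=\{1>z_1>\dots>z_d>0\}$. The Duffy transformation~\cite{Du} and its Jacobian are
\[
 \Phi\colon(0,1)^d\to\Delta,\quad \Phi(s)=(s_1,s_1s_2,\dots,s_1\cdots s_d),\qquad
 \omega(s)=\prod_{i=1}^d s_i^{d-i}.
\]
The components of $\Phi$ and the weight $\omega$ are products of univariate functions. Thus $\Phi$ is rank~1 stable in the terminology of~\cite{EGM}.

\begin{definition}(\textbf{layers})\label{def:layers}
A layer is a set $Y_\ell=T_\ell(\Delta)$ with a transport
\begin{equation}\label{eq:T}
 T_\ell=S_\ell\circ\exp\circ A_\ell .
\end{equation}
Here $A_\ell$ is an invertible affine map, $\exp$ acts coordinatewise, and $S_\ell$ is an admissible $C^1$ diffeomorphism from $(0,\infty)^d$ onto an open set. The transformed density of the layer is
\[
 \hat f_\ell:=\bigl((f\circ T_\ell)\,|\det\nabla T_\ell|\bigr)\circ\Phi .
\]
\end{definition}

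The push-forward of $\hat f_\ell\,\omega\,ds$ under $T_\ell\circ\Phi$ is the restriction of $f\,dy$ to $Y_\ell$. Given disjoint layers and polynomials $q_\ell$ that are positive on $(0,1)^d$, we therefore set
\begin{equation}\label{eq:approx}
 \tilde Z:=\sum_{\ell=1}^L\int_{(0,1)^d} q_\ell\,\omega\,ds,\qquad
 \tilde\pi:=\tilde Z^{-1}\sum_{\ell=1}^L(T_\ell\circ\Phi)_\#(q_\ell\,\omega\,ds).
\end{equation}
If $q_\ell$ has degree at most $p$ in each variable, its TT ranks are at most $(p+1)^{\lfloor d/2\rfloor}$.

\subsection{Tools from real geometry}
We use $C^1$ cell decomposition of subanalytic sets and functions, with parameters~\cite{DM}. In case (S) we use that, for a bounded number of variables, quantifier elimination and cylindrical decomposition produce polynomially many sets of polynomial complexity, whatever the coefficients~\cite[Chapters 11 and 14]{BPR}. Case (A) also needs the preparation theorem of~\cite{P,LR}, in the form of~\cite[Theorem 2.4]{CM}.

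\begin{theorem}(\textbf{preparation})\label{thm:prep}
Let finitely many subanalytic functions of $(x,t)\in\R^m\times\R$ be given. There is a finite partition of $\R^{m+1}$ into subanalytic graphs over subsets of $\R^m$ and subanalytic bands $\{x\in X,\ b_-(x)<t<b_+(x)\}$, where at most one of $b_\pm$ is identically infinite, with the following property. Each band has a subanalytic centre $\xi\colon X\to\R$, whose graph misses the band, such that each given function has on the band the form
\[
 c_0(x)\,|t-\xi(x)|^{r_0}\,U(\beta(x,t)),\qquad \beta_j(x,t)=c_j(x)\,|t-\xi(x)|^{r_j}.
\]
The $c_j$ are subanalytic, the $r_j$ are rational, $\beta=(\beta_1,\dots,\beta_{m'})$ is bounded, and $U$ is real analytic and positive near the closure of the image of $\beta$.
\end{theorem}

\section{Logarithmic coordinates}\label{sec:log}

The aim of this section is to find coordinates in which $V$ depends on one variable and the logarithm of the pulled back weight $\rho$ is piecewise affine, up to a controlled remainder.

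\subsection{Tame functions}
Let $n\le d$ and let $\A$ be a finite set of real affine functions on $\R^n$. The zero sets of its nonconstant members cut $\R^n$ into at most $(|\A|+1)^n$ closed polyhedra with nonempty interior, called \emph{chambers}. For $u\in\R^n$, $h>0$ and a chamber $P$, put
\begin{align*}
 \B(u,h)&:=\{w\in\mathbb C^n: |a(w)-a(u)|<h(1+|a(u)|)\text{ for all }a\in\A\},\\
 \Omega(P,h)&:=\bigcup_{u\in P}\B(u,h).
\end{align*}
Each $|a|$ is affine on $P$, so the open set $\Omega(P,h)$ is convex. For $u,u'\in P$ and $M\ge0$ we write $u\sim_M u'$ if every $a\in\A$ satisfies
\[
 a(u)=a(u')\qquad\text{or}\qquad \min\{|a(u)|,|a(u')|\}\ge M .
\]
The equivalence classes of this relation are convex.

\begin{definition}(\textbf{tame function})
Let $K\ge2$ be an integer. A real analytic $\phi\colon\R^n\to(0,\infty)$ is $K$-tame if there are a set $\A$ with $|\A|\le K$ and, for each chamber $P$, a real affine function $\lambda_P$ such that the following holds with $g:=\log\phi-\lambda_P$.
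\begin{itemize}
\item[(T1)] The gradients of all $a\in\A$ and all $\lambda_P$ have $\ell^1$ norm at most $K$. They lie in $\nu^{-1}\mathbb Z^n$ for one positive integer $\nu\le e^K$.
\item[(T2)] $g$ extends holomorphically from $P$ to $\Omega(P,1/K)$, and $|\re g|\le K$ there.
\item[(T3)] $|g(u)-g(u')|\le e^{K-M/K}$ whenever $u,u'\in P$ and $u\sim_M u'$.
\end{itemize}
A function is signed $K$-tame if it is identically zero, or if it or its negative is $K$-tame.
\end{definition}

The constant terms of the affine functions are not restricted. This is where the noise level and the data will be absorbed. All positive constants and the functions $e^{\pm w_i}$ are $2$-tame. Properties (T2) and (T3) persist when $\A$ is enlarged or unused variables are added.

Let $u\in P$, $h\le1/(2K)$ and $w\in\B(u,h)$. The Borel--Carath\'eodory inequality for $\zeta\mapsto g(u+\zeta(w-u))$ on the disc of radius $1/(Kh)$ gives $|g(w)-g(u)|\le 8K^2h$. Together with (T1), this yields
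\begin{equation}\label{eq:BC}
 |\log\phi(w)-\log\phi(u)|\le|\lambda_P(w)-\lambda_P(u)|+8K^2h,\qquad
 |\partial_1\log\phi(u)|\le9K^3 .
\end{equation}

\begin{lemma}(\textbf{closure properties})\label{lem:closure}
\begin{itemize}
\item[(a)] A product of $m$ functions that are $K$-tame is $mK$-tame. For a fixed rational $r$, the $r$-th power of a $K$-tame function is $O(K)$-tame.
\item[(b)] A sum of two $K$-tame functions is $\poly(K)$-tame.
\item[(c)] Let $U$ be real analytic and positive near a compact set $X\subset\R^m$, and let $\beta\colon\R^n\to X$ have signed $K$-tame components. Then $U\circ\beta$ is tame with a constant depending only on $d,K,U,X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take the union of the sets $\A$, and add or rescale the affine parts.

(b) By (a) it suffices to treat $1+\phi$. Add all $\lambda_P$ to $\A$, so that the affine part $\lambda$ of $\phi$ has one sign on each new chamber. Because $1+\phi=\phi(1+1/\phi)$, we may assume $\lambda\le0$ there. We verify (T2) and (T3) for $1+\phi$ with affine part zero.

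Let $h=1/(32K^2)$, $w\in\B(u,h)$ and $x=|\lambda(u)|$. If $x\le2K+2$, then~\eqref{eq:BC} gives $|\log\phi(w)-\log\phi(u)|\le1/2$. Hence $\re\phi(w)>0$ and $|\phi(w)|\le e^{K+1/2}$. If $x>2K+2$, then $\log|\phi(w)|\le-x+h(1+x)+K\le-1$. In both cases $\re(1+\phi(w))\ge1/2$ and $|1+\phi(w)|\le e^{K+1}$, which proves (T2).

If $u\sim_M u'$, then either $\lambda(u)=\lambda(u')\le0$, or both $\phi(u)$ and $\phi(u')$ are at most $e^{K-M}$. In either case
\begin{equation}\label{eq:flat}
 |\phi(u)-\phi(u')|\le e^{2K-M/K},
\end{equation}
which proves (T3).

(c) Unite the sets $\A$ of the nonzero components and add their affine parts. Let $\lambda$ be the affine part of $|\beta_j|$ on a chamber. It is bounded above there in terms of $K$ and $X$. For $w\in\B(u,h)$ and $h\le 1/(2K)$, estimate~\eqref{eq:BC} gives
\[
 |\beta_j(w)-\beta_j(u)|\le e^{\lambda(u)+K}\bigl(e^{h(1+|\lambda(u)|)+8K^2h}-1\bigr).
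\]
As $h\to0$, this tends to zero uniformly in $\lambda(u)$ bounded above. For small $h$, the point $\beta(w)$ therefore stays in a complex neighbourhood of $X$ on which $\log U$ is holomorphic and bounded. This is (T2) with affine part zero. Once $M$ exceeds the upper bounds of the affine parts, the argument for~\eqref{eq:flat} gives $|\beta(u)-\beta(u')|=O(e^{-M/K})$. For smaller $M$ this bound is trivial. Since $\log U$ is Lipschitz on $X$, (T3) follows.
\end{proof}

Part (c) gives no quantitative control. In case (S) it is replaced by the next lemma, which starts from the classical Newton polygon estimate.

\begin{lemma}(\textbf{roots})\label{lem:root}
Let $Q(w,z)=\sum_{j=0}^DQ_j(w)z^j$ with $D\ge1$. Suppose that the $Q_j$ and the resultant of $Q$ and $\partial_zQ$ are signed $K$-tame, and that neither $Q_D$ nor the resultant is zero. Then every continuous $\phi\colon\R^n\to\R$ with $Q(w,\phi(w))=0$ is signed $\poly(K,D)$-tame.
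\end{lemma}

\begin{proof}
All roots are simple, so $\phi$ is real analytic. If $Q_0\ne0$, then $\phi$ has no zeros. If $Q_0=0$, the zero set of $\phi$ is open and closed. We may thus assume $\phi>0$.

Unite the sets $\A$ of the coefficients and the resultant. On a chamber let $\lambda_j$ be the affine part of $|Q_j|$, for $Q_j\ne0$. We call the functions
\[
 \mu_{ij}:=\frac{\lambda_i-\lambda_j}{j-i}\qquad(i<j,\ Q_iQ_j\ne0)
\]
the candidates of this chamber. Add to $\A$ all differences of two candidates of the same chamber. Property (T1) holds with a polynomial constant, since the denominators grow by at most the factor $D!$. Fix a new chamber $P$. On it the candidates are ordered, say $\mu_1\le\dots\le\mu_m$ with $m\le D^2$.

\emph{Step 1: continuation.} On the convex set $\Omega=\Omega(P,1/K)$ the coefficients are holomorphic. The leading coefficient and, by the identity theorem, the resultant have no zeros there. Hence $\phi$ continues holomorphically to $\Omega$, and it has no zeros by the argument above. At each $w\in\Omega$, the largest of the numbers $|Q_j\phi^j|$ is at most $D$ times the second largest. Consequently some index $l$ is \emph{active} at $w$, meaning that
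\[
 \bigl|\log|\phi(w)|-\re\mu_l(w)\bigr|\le E:=2K+\log D .
\]

\emph{Step 2: one candidate suffices.} Consider the gaps $\gamma_i=\mu_{i+1}-\mu_i$. They belong to $\A$ and are nonnegative on $P$, so
\begin{equation}\label{eq:gap}
 -1\le\re\gamma_i(w)\le1+2\gamma_i(u)\qquad\text{for }u\in P,\ w\in\B(u,1/K).
\end{equation}
Set $H=2E+m$ and $\Omega_i=\{w\in\Omega:\re\gamma_i(w)>H\}$. By~\eqref{eq:gap}, indices $l\le i<l'$ cannot both be active at a point of $\Omega_i$. Being active is a closed condition and $\Omega_i$ is convex. Therefore the active indices are either all $\le i$ throughout $\Omega_i$, or all $>i$ throughout $\Omega_i$. If $\sup_P\gamma_i>2H$, we call $i$ \emph{upper} in the first case and \emph{lower} in the second.

Let $i$ be lower and $i'$ upper. Take points of $P$ where $\gamma_i>2H$ and $\gamma_{i'}>2H$, respectively. Their midpoint lies in $\Omega_i\cap\Omega_{i'}$, and an index $l$ active there satisfies $i<l\le i'$. So there is $i_0\in\{1,\dots,m\}$ such that all lower indices are $<i_0$ and all upper indices are $\ge i_0$.

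Now let $l$ be active at $w\in\Omega$, and let $\gamma_i$ be a gap between $\mu_l$ and $\mu_{i_0}$. If $i$ is lower or upper, the choice of $i_0$ forces $w\notin\Omega_i$. Otherwise $\gamma_i\le2H$ on $P$. In both cases $|\re\gamma_i(w)|\le1+4H$ by~\eqref{eq:gap}. With $\mu:=\mu_{i_0}$ we obtain
\[
 \bigl|\log|\phi|-\re\mu\bigr|\le E':=E+m(1+4H)\quad\text{on }\Omega .
\]
This is (T2) with $\lambda_P=\mu$.

\emph{Step 3: property (T3).} On $P$ the function $z=\phi e^{-\mu}$ has values in $[e^{-E'},e^{E'}]$. The identity
\[
 (\lambda_j+j\mu)-(\lambda_i+i\mu)=(j-i)(\mu-\mu_{ij})
\]
shows that the functions $\lambda_j+j\mu$ are ordered on $P$ and differ by integer multiples of members of $\A$. Let $\lambda_*$ be the largest of them and put $c_j=Q_je^{j\mu-\lambda_*}$. Then $\sum_jc_jz^j=0$ and $\max_j|c_j|\ge e^{-K}$. Each $c_j$ satisfies~\eqref{eq:flat}, by the same argument as before.

Let $u\sim_Mu'$. Every point of the segment $[u,u']$ is equivalent to $u$. On the interval $I=z([u,u'])$, the polynomial $x\mapsto\sum_jc_j(u)x^j$ is therefore bounded in modulus by $\eta:=(D+1)e^{DE'+2K-M/K}$. Put $\iota=\min\{|I|,1\}$ and assume $\iota>0$, as otherwise there is nothing to prove. Lagrange interpolation at $D+1$ points of $I$ with spacing $\iota/D$ gives
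\[
 e^{-K}\le\max_j|c_j(u)|\le(D+1)\,\eta\,\bigl(2De^{E'}/\iota\bigr)^D .
\]
Thus $\iota\le e^{\poly(K,D)-M/(KD)}$. Since $|\log z(u)-\log z(u')|\le e^{E'}|I|\le e^{2E'}\iota$, property (T3) follows.
\end{proof}

\subsection{Charts}
An open cell in $\R^n$ is a band $\{b_-(x')<x_n<b_+(x')\}$ with continuous walls over an open cell in $\R^{n-1}$. We allow at most one wall to be infinite. The \emph{chart} $\psi$ of the cell maps $\R^n$ bijectively onto it. It is defined recursively by $x'=\psi'(w')$, where $\psi'$ is the chart of the base, and
\begin{equation}\label{eq:chart}
 x_n=\frac{b_-+b_+e^{w_n}}{1+e^{w_n}},\qquad x_n=b_-+e^{w_n},\qquad\text{or}\qquad x_n=b_+-e^{-w_n},
\end{equation}
according as both walls are finite, $b_+=\infty$, or $b_-=-\infty$.

\begin{proposition}\label{prop:cells}
Let at most $C$ admissible functions $\phi_i$ on $\R^n$ be given, $n\le d$. With a larger $C$, there are at most $C$ disjoint open cells covering $\R^n$ up to a null set, whose charts $\psi$ have the following properties. The map $\psi$ is an analytic diffeomorphism, $\psi\circ\log$ is admissible, $\det\nabla\psi$ is $C$-tame, and each $\phi_i\circ\psi$ is signed $C$-tame.
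\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$ the functions are constants. Below, functions are identified with their pull-backs under the charts.

Consider a band over a cell provided by the induction hypothesis. Suppose that those of $b_-$, $b_+$, $b_+-b_-$ which are finite are signed tame. Then~\eqref{eq:chart} defines an analytic diffeomorphism. For finite walls,
\[
 x_n-b_-=\frac{b_+-b_-}{1+e^{-w_n}},\quad b_+-x_n=\frac{b_+-b_-}{1+e^{w_n}},\quad
 \frac{\partial x_n}{\partial w_n}=\frac{b_+-b_-}{(1+e^{w_n})(1+e^{-w_n})}.
\]
These functions are tame by Lemma~\ref{lem:closure}. With one infinite wall, the distance to the other wall and the derivative equal $e^{\pm w_n}$. Since $\psi$ is triangular, $\det\nabla\psi$ is tame. Suppose further that $\xi(x')$ is such that $b_--\xi$ or $\xi-b_+$ is nonnegative and signed tame. Then
\begin{equation}\label{eq:centre}
 |x_n-\xi|=(x_n-b_-)+(b_--\xi)\quad\text{or}\quad|x_n-\xi|=(b_+-x_n)+(\xi-b_+)
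\end{equation}
is tame as well.

\emph{Case (A).} Apply Theorem~\ref{thm:prep} in the variable $x_n$, with $(\vartheta,x')$ as the remaining variables. The graphs contribute null sets. Apply the induction hypothesis simultaneously to the following data of all bands, extended by zero: the indicator of the base, the coefficients $c_j$, and the finite ones among $b_\pm$, $b_+-b_-$, $b_\pm-\xi$. Each resulting cell lies inside or outside each base, and the listed functions have constant sign on it. We restrict the bands to these cells. By~\eqref{eq:centre} and Lemma~\ref{lem:closure}(a),(c), each $\phi_i$ is signed tame. Only finitely many exponents and units occur, so the constants do not depend on $\vartheta$.

\emph{Case (S), polynomials.} First let the $\phi_i$ be nonzero polynomials of degree at most $C$. Where its leading coefficient $c(x')$ in $x_n$ is nonzero, each of them satisfies
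\begin{equation}\label{eq:factor}
 |\phi_i(x)|=|c(x')|\prod_j\bigl((x_n-\xi_j(x'))^2+\eta_j(x')^2\bigr)^{1/2}.
\end{equation}
Here $\xi_j+\mathrm i\eta_j$ are the complex roots, listed with multiplicity in lexicographic order and set to zero where $c=0$. The functions $\xi_j,\eta_j$ are admissible. This is seen from a cylindrical decomposition of $\R^{n-1}\times\R^2$ adapted to the real and imaginary parts of all $\partial_n^l\phi_i(x',\xi+\mathrm i\eta)$, $l\ge0$.

Collect the $\xi_j$ of all polynomials and add $\xi_0=0$. Apply the induction hypothesis to all $c$, all $\eta_j$ and all differences $\xi_j-\xi_{j'}$. Over each resulting cell the $\xi_j$ are ordered. We take the bands between consecutive distinct ones and the two unbounded bands. Then~\eqref{eq:centre} applies to every $\xi_j$. By~\eqref{eq:factor} and Lemma~\ref{lem:closure}(a),(b), each $|\phi_i|$ is tame.

\emph{Case (S), general functions.} The graph of $\phi_i$ has empty interior, so it lies in the zero set of a nonzero squarefree polynomial $Q(x,z)$ of degree at most $C$. This polynomial has positive degree in $z$, and its resultant with $\partial_zQ$ is nonzero. By cylindrical decomposition, $\phi_i$ is continuous outside the zero set of another nonzero polynomial of degree at most $C$. Apply the polynomial case to these polynomials, to the resultants and to the nonzero coefficients of all $Q$. Lemma~\ref{lem:root} then shows that each $\phi_i$ is signed tame.

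The number of nested applications of the lemmas is bounded in terms of $d$. Hence all constants in case (S) are polynomial in $k$.
\end{proof}

We now make the potential the first coordinate. It takes the role of the radius in polar coordinates.

\begin{proposition}(\textbf{radial charts})\label{prop:radial}
Under Assumption~\ref{ass} there are at most $C$ maps $\Psi=S\circ\exp$ on $\R^d$, with $S$ an admissible $C^1$ diffeomorphism, whose images are disjoint and cover $\{\rho>0\}$ up to a null set. For each of them,
\[
 J:=(\rho\circ\Psi)\,|\det\nabla\Psi|\quad\text{is $C$-tame},\qquad V\circ\Psi(w)=t(w_1).
\]
The function $t$ is constant, or equals $(t_-+t_+e^{w_1})/(1+e^{w_1})$ with constants $0\le t_-<t_+$, or equals $t_-+e^{w_1}$ with $t_-\ge0$. In the last case we put $t_+=\infty$.
\end{proposition}

\begin{proof}
The function $V$ is $C^1$ on an open set of full measure. Split this set into $X_0=\{\nabla V=0\}$ and the sets $X_i$ on which $\partial_iV$ is the first nonzero partial derivative. Decompose these sets into cylindrical cells, using $y_i$ as the last variable for $X_i$, $i\ge1$, and keep the open cells.

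On an open cell of $X_0$ the function $V$ is constant, and we let $\kappa$ be the identity. On an open cell of $X_i$ it is strictly monotone in $y_i$. There $\kappa(y)=(V(y),(y_j)_{j\ne i})$ is a $C^1$ diffeomorphism onto an open set. Apply Proposition~\ref{prop:cells} to $(\rho/|\det\nabla\kappa|)\circ\kappa^{-1}$, extended by zero. Keep the cells on which this function is positive and set $\Psi=\kappa^{-1}\circ\psi$. Then $J$ is a product of two tame functions. The form of $t$ follows from~\eqref{eq:chart} and $V\ge0$.
\end{proof}

\section{Error estimates}\label{sec:error}

\subsection{Polynomial approximation on chambers}
A chamber can be arbitrarily large, so a mesh graded geometrically towards its walls can have arbitrarily many elements. Property (T3) allows us to stop the grading at a distance proportional to $\Lambda$.

\begin{lemma}(\textbf{$hp$-approximation})\label{lem:hp}
Let $\A$ satisfy (T1) on $\R^d$ with $|\A|\le K$, let $P$ be a chamber and let $B\ge K$. Let $g$ be holomorphic on $\Omega(P,1/K)$ and real on $P$, with
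\[
 |\re g|\le B,\qquad |g(u)-g(u')|\le e^{B-M/K}\quad\text{whenever }u\sim_Mu' .
\]
Then $P$ can be cut into at most $\poly(K)\log^d(B+\Lambda)$ polyhedra, each with at most $2K$ facets, such that on each of them $|qe^{-g}-1|\le\eps$ for a polynomial $q$ of total degree at most $3B+2\Lambda+2$.
\end{lemma}

\begin{proof}
For $\mathcal N\subset\A$, let $\Pi_{\mathcal N}$ be the orthogonal projection onto the span of the gradients of the members of $\mathcal N$. By (T1), a basis chosen among these gradients has Gram determinant at least $\nu^{-2d}$. Cramer's rule gives $1\le\Gamma\le e^{\poly(K)}$, depending only on $K$ and $d$, with
\begin{equation}\label{eq:proj}
 |\nabla a\cdot\Pi_{\mathcal N}v|\le\Gamma\max_{a'\in\mathcal N}|\nabla a'\cdot v|\qquad(a\in\A,\ v\in\R^d).
\end{equation}
An empty maximum is zero. Set
\[
 h=\frac1{2K},\qquad M_i=K(B+\Lambda+2)\,(\Gamma/h)^i\quad(0\le i\le K+1).
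\]
For each nonconstant $a\in\A$, cut $P$ along the levels $|a|=M_i$. Cut also along the levels $1+|a|=(1+h)^l$, $l=1,2,\dots$, up to the first one with $|a|>M_{K+1}$. These are at most $\poly(K)\log(B+\Lambda)$ hyperplanes, which gives the stated number of pieces. Each piece is described by one interval for each $a$.

Fix a piece $P'$ and an interior point $u_0$. One of the $K+1$ intervals $(M_i,M_{i+1})$ contains none of the numbers $|a(u_0)|$. For this $i$, each $a$ is either \emph{near}, with $|a|\le M_i$ on $P'$, or \emph{far}, with $|a|\ge M_{i+1}$ on $P'$. Let $\mathcal N$ be the set of near functions and put
\[
 \bar u:=u_0+\Pi_{\mathcal N}(u-u_0),\qquad u\in P'.
\]
We claim that
\begin{equation}\label{eq:close}
 |a(\bar u)-a(u_0)|\le h(1+|a(u_0)|)\qquad\text{for all }a\in\A .
\end{equation}
For near $a$ we have $a(\bar u)=a(u)$, and~\eqref{eq:close} follows from the grading. For far $a$, estimate~\eqref{eq:proj} gives $|a(\bar u)-a(u_0)|\le\Gamma M_i\le h|a(u_0)|$. In particular, a far $a$ keeps its sign at $\bar u$ and satisfies $|a(\bar u)|\ge M_{i+1}/2\ge M_0$. It follows that $\bar u\in P$ and $\bar u\sim_{M_0}u$. Hence
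\[
 |g(u)-g(\bar u)|\le e^{-2}\eps .
\]

By~\eqref{eq:close}, $u_0+\zeta(\bar u-u_0)\in\B(u_0,1/K)$ for $|\zeta|<2$. Let $\mathcal T_p$ be the Taylor polynomial of $e^g$ at $u_0$ of total degree $p$. Cauchy's estimate in $\zeta$ yields $|\mathcal T_p(\bar u)-e^{g(\bar u)}|\le e^B2^{-p}$. The function $q(u):=\mathcal T_p(\bar u)$ is a polynomial in $u$, and
\[
 |q(u)e^{-g(u)}-1|\le e^{2B}2^{-p}+\exp(e^{-2}\eps)-1\le\eps
\]
for $p=\lceil(2B+\Lambda)/\log2\rceil+1$.
\end{proof}

\subsection{A priori convergence}
The first consequence concerns polyhedral reference domains. It needs no truncation and applies to every likelihood that is a function of $V$.

\begin{theorem}(\textbf{one representation for all noise levels})\label{thm:all}
Let Assumption~\ref{ass} hold and let $0<\eps\le e^{-3}$. The domains of the charts of Proposition~\ref{prop:radial} can be cut into at most $C(\log\Lambda)^d$ polyhedra in total, such that on each of them
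\[
 |e^{\lambda}q/J-1|\le\eps
\]
with $\lambda$ affine and $q$ a polynomial of total degree at most $C+2\Lambda$.

Let $\varphi\ge0$ be any measurable function with $0<\int\rho\,\varphi(V)<\infty$, and let $\pi_\varphi$ have density proportional to $\rho\,\varphi(V)$. Let $\tilde\pi_\varphi$ be the normalized sum of the push-forwards under the charts of $\varphi(t(w_1))e^{\lambda(w)}q(w)\,dw$ on these polyhedra. Then
\[
 (1-3\eps)\,\pi_\varphi\le\tilde\pi_\varphi\le(1+3\eps)\,\pi_\varphi .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hp} with $B=K$ on each chamber of each $J$. The pull-back of $\rho\,\varphi(V)\,dy$ is $\varphi(t(w_1))J(w)\,dw$. After normalization, the ratio of the two densities therefore lies between $(1-\eps)/(1+\eps)$ and its reciprocal.
\end{proof}

The weight $\varphi(t(w_1))e^{\lambda(w)}$ has rank one. With $\varphi(t)=e^{-t/\sigma^2}$, the noise level thus enters only the first TT core. We can now prove the main theorem, in which all reference domains are cubes.

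\begin{theorem}(\textbf{uniform exponential convergence})\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<Z<\infty$ and let $0<\eps\le e^{-3}$. There are disjoint layers $Y_1,\dots,Y_L$ as in Definition~\ref{def:layers} and polynomials $q_\ell$ of degree at most $p$ in each variable, with
\[
 L\le C\Bigl(\log\log\frac1\eps\Bigr)^d,\qquad p\le C+c(d)\log\frac1\eps,
\]
such that
\begin{equation}\label{eq:main}
 \pi(Y_1\cup\dots\cup Y_L)\ge1-\eps,\qquad |q_\ell/\hat f_\ell-1|\le\eps\ \text{ on }(0,1)^d .
\end{equation}
The approximation~\eqref{eq:approx} satisfies $|\tilde Z/Z-1|\le2\eps$ and $\tilde\pi\le(1+4\eps)\pi$. In case (A), $C$ is independent of $\vartheta$. In case (S), $C\le k^{c(d)}$.
\end{theorem}

In particular, the total variation distance $\mathrm d_{\mathrm{TV}}(\pi,\tilde\pi)=\sup_X|\pi(X)-\tilde\pi(X)|$ and the Kullback--Leibler divergence $\mathrm d_{\mathrm{KL}}(\tilde\pi\|\pi)$ are at most $4\eps$. The squared Hellinger distance is at most $8\eps$. The maps $A_\ell$ and the polynomials $q_\ell$ have at most $C(\Lambda\log\Lambda)^d$ coefficients in total.

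\begin{proof}
It suffices to prove~\eqref{eq:main} with $3\eps$ in place of $\eps$, and to treat each chart of Proposition~\ref{prop:radial} separately. Let $J$ be $K$-tame, $K\le C$. The pulled back target $F:=Je^{-t}$ is integrable on $\R^d$.

\emph{Step 1: radial truncation.} If $t$ is constant, Steps 1 and 2 are not needed, and we absorb $t$ into the affine parts and put $B=K$. Otherwise use $(t,w_2,\dots,w_d)$ as coordinates. The density becomes $je^{-t}$ with $j=J/t'(w_1)$. We have $|t''/t'|\le1$, so~\eqref{eq:BC} gives
\[
 |\partial_t\log j|\le(9K^3+1)\frac{dw_1}{dt}=(9K^3+1)\Bigl(\frac1{t-t_-}+\frac1{t_+-t}\Bigr).
\]
This is at most $1/2$ when $t$ has distance at least $40K^3$ from $t_\pm$. Put $\tau=40K^3+2\Lambda$. For $t_-+\tau<t<t_+-\tau$, the value of $je^{-t}$ at $t$ is then at most $\eps$ times its value at $t-2\Lambda$. This range of $t$ carries at most the fraction $\eps$ of the mass, and we discard it.

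Define $r$ by $t(r)=t_-+\min\{\tau,(t_+-t_-)/2\}$. What remains is the half-space $\{w_1\le r\}$ and, if $t_+<\infty$, the half-space $\{w_1\ge-r\}$. If $t_+<\infty$, then $r\le0$.

\emph{Step 2: the factor $e^{-t}$.} Add $w_1$, $w_1-r$ and $w_1+r$ to $\A$. Let $P\subset\{w_1\le r\}$ be a chamber and put $\chi=t-t_-$. Either $\chi=ce^{w_1}/(1+e^{w_1})$ with $c=t_+-t_-$, or $\chi=ce^{w_1}$ with $c=1$. In both cases $ce^r\le2\tau$.

Let $u\in P$ and $w\in\B(u,1/4)$. Then $\re w_1\le r+1/4$. If $t_+<\infty$, we also have $|1+e^{w_1}|\ge1/2$. Indeed, $|\im w_1|<3/4$ for $-2\le u_1\le0$, and $\re w_1<-5/4$ for $u_1<-2$. So $\chi$ is holomorphic on $\Omega(P,1/4)$ with $|\chi|\le6\tau$. If $u\sim_Mu'$, then $u_1=u_1'$ or $u_1,u_1'\le r-M$. Hence $|\chi(u)-\chi(u')|\le2\tau e^{-M}$.

On $\{w_1\ge-r\}$ the same argument applies to $t_+-t(w_1)=\chi(-w_1)$. On each remaining chamber we thus have $F=e^{\lambda+g}$ with $\lambda$ affine, where $g$ satisfies the hypotheses of Lemma~\ref{lem:hp} with $K+3$ in place of $K$ and
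\[
 B=K+3+6\tau\le C+12\Lambda .
\]

\emph{Step 3: truncation of a chamber.} The function $e^\lambda\le e^BF$ is integrable on $P$. A convex set with nonempty interior and finite volume is bounded. Hence $\lambda$ attains its maximum $m$ on $P$, and the sets $P_x:=P\cap\{\lambda\ge m-x\}$ are polytopes. Dilation about a maximizer shows that $\vol P_x\le x^d\vol P_1$ for $x\ge1$. For $R\ge1$ we obtain
\[
 \frac{\int_{P\setminus P_R}F}{\int_PF}
 \le e^{2B}\,\frac{\int_R^\infty e^{-x}\vol P_x\,dx}{e^{-1}\vol P_1}
 \le e^{2B+1}\int_R^\infty x^de^{-x}\,dx .
\]
This is at most $\eps$ for $R=c(d)(B+\Lambda)$ with a suitable $c(d)\ge1$. We keep only $P_R$. Altogether, at most the fraction $2\eps$ of the mass has been discarded.

\emph{Step 4: polynomials and layers.} On $P_R$ write $e^\lambda=e^{m-R}e^x$ with the affine function $x=\lambda-m+R\in[0,R]$. The Taylor polynomial of $e^x$ of degree $n=\lceil e^2R\rceil$ has relative error at most $R^{n+1}/(n+1)!\le\eps$ there. Multiply it by $e^{m-R}$ and by the polynomials of Lemma~\ref{lem:hp}. This cuts $P_R$ into at most $C(\log\Lambda)^d$ polytopes. On each of them a polynomial $q$ of total degree at most $C+c(d)\Lambda$ satisfies $|q/F-1|\le3\eps$.

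Each polytope has at most $2K+7$ facets, so it has a triangulation with $\poly(K)$ simplices. Write the interior of such a simplex as $A_\ell(\Delta)$ and set
\[
 T_\ell=\Psi\circ A_\ell,\qquad q_\ell=|\det\nabla A_\ell|\;q\circ A_\ell\circ\Phi .
\]
Since $\hat f_\ell=|\det\nabla A_\ell|\,F\circ A_\ell\circ\Phi$, the relative error is unchanged. Since $\Phi$ is affine in each variable, the degree bound holds. This proves~\eqref{eq:main}.

Finally,~\eqref{eq:main} gives $(1-\eps)^2\le\tilde Z/Z\le1+\eps$. Therefore $\tilde\pi\le(1+\eps)(1-\eps)^{-2}\pi\le(1+4\eps)\pi$.
\end{proof}

\subsection{Necessity of the exponential}
Volumes in subanalytic families involve logarithms of the parameters~\cite{CLR}. The simplest such logarithm already obstructs uniform approximation with subanalytic transports.

\begin{theorem}(\textbf{failure of subanalytic transports})\label{thm:lower}
Let $\pi_\sigma$ have density proportional to $\exp(-y_1^2y_2^2/2\sigma^2)$ on $[0,1]^2$. Fix $L\in\mathbb N$, $H\ge1$ and a subanalytic family of maps $\Theta_\vartheta\colon(0,1)^2\to\R^2$. Let $\mathcal P$ consist of all convex combinations of $L$ measures $(\Theta_{\vartheta_\ell})_\#(h_\ell\,ds)$, with arbitrary $\vartheta_\ell$ and arbitrary probability densities $h_\ell\le H$. Then
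\[
 \lim_{\sigma\to0}\ \inf_{\tilde\pi\in\mathcal P}\mathrm d_{\mathrm{TV}}(\pi_\sigma,\tilde\pi)=1 .
\]
\end{theorem}

\begin{proof}
We first show the following. For a subanalytic family of functions $\phi_\vartheta$ on $(0,1)^n$ and $\eta>0$, there is an integer $m$ such that for each $\vartheta$ there are $v_1,\dots,v_m\ge0$ with
\[
 |\phi_\vartheta(x)|\in\bigcup_{i=1}^m[v_i/m,\,mv_i]\quad\text{outside a set of measure at most }\eta .
\]
For $n=0$ this is clear. For $n\ge1$ apply Theorem~\ref{thm:prep}. Remove the points with $|x_n-\xi|<\eta'$ for one of the finitely many centres, where $\eta'$ is so small that their measure is at most $\eta/2$. At the other points,
\[
 |x_n-\xi|\le1+|\xi|\le(1+2/\eta')|x_n-\xi| .
\]
On each band, $|\phi_\vartheta|$ is thus within a fixed factor of $|c_0|(1+|\xi|)^{r_0}$, which does not depend on $x_n$. The induction hypothesis for these finitely many functions proves the statement.

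Apply it to the first component of $\Theta_\vartheta$. Each $\tilde\pi\in\mathcal P$ then gives mass at least $1-H\eta$ to a set $\{|y_1|\in X\}$, where $X$ is a union of $Lm$ intervals $[v/m,mv]$.

For $\sigma<1$, the set $\{y_1y_2\le\sigma\}$ shows that the normalization constant of $\pi_\sigma$ is at least $e^{-1/2}\sigma\log(1/\sigma)$. Integration over $y_2\in(0,\infty)$ then bounds the marginal density of $y_1$ by $3/(y_1\log(1/\sigma))$. Hence
\[
 \mathrm d_{\mathrm{TV}}(\pi_\sigma,\tilde\pi)\ge1-H\eta-\frac{6Lm\log m}{\log(1/\sigma)} .
\]
Let $\sigma\to0$ and then $\eta\to0$.
\end{proof}

Polynomial transports of fixed degree, composed with polar coordinates on bounded shells of arbitrary radii, form a subanalytic family. Probability densities in a fixed finite-dimensional space of bounded functions have a common bound $H$. This includes algebraic and trigonometric polynomials of fixed degree, multiplied by the polar weight. With such bounded layers, no choice of ranks or coefficients gives a noise-uniform method. Theorem~\ref{thm:main} does apply to $\pi_\sigma$ uniformly in $\sigma$.

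\section{Algorithm}\label{sec:alg}

In case (A), the subanalytic functions in Propositions~\ref{prop:cells} and~\ref{prop:radial} and the constant $K$ are fixed once for the whole family. For given $\vartheta$ and $\eps$ one then proceeds as follows.
\begin{enumerate}
\item For each chart, compute the set $\A$ and the affine parts $\lambda_P$.
\item Truncate as in Steps 1--3 of the proof of Theorem~\ref{thm:main}.
\item Build the mesh of Lemma~\ref{lem:hp} for the tolerance $\eps'=\eps^{C}$ and triangulate it.
\item On each layer, interpolate $\hat f_\ell$ at the tensor Chebyshev points of the first kind, with degree $p=O(\Lambda)$.
\end{enumerate}

\begin{proposition}(\textbf{online cost})\label{prop:cost}
Let (A) hold and let $0<Z<\infty$. Count arithmetic operations, comparisons, $\exp$, $\log$ and evaluations of finitely many fixed subanalytic functions at unit cost. The procedure yields a representation satisfying~\eqref{eq:main}, together with $\tilde Z$. It uses at most $C(\Lambda\log\Lambda)^d$ values of $f$ and $C\Lambda(\Lambda\log\Lambda)^d$ operations, independently of $\vartheta$.
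\end{proposition}

\begin{proof}
The induction in Proposition~\ref{prop:cells} starts from finitely many subanalytic functions of $\vartheta$. From their signs and the logarithms of their moduli, the proof of Lemma~\ref{lem:closure} produces $\A$ and the $\lambda_P$ in a bounded number of operations. The mesh is defined by $O(\log\Lambda)$ hyperplanes, so it is built in a number of operations polynomial in $\log\Lambda$.

On each layer, $\sup\hat f_\ell\le e^{R+2B}\inf\hat f_\ell$, and $R+2B=O(\Lambda)$. Keeping the truncation fixed, Step 4 with tolerance $\eps'$ provides a polynomial of degree $p=O(\log(1/\eps'))$ with relative error $3\eps'$. The Lebesgue constant of the interpolation is at most $(p+1)^d$. The interpolant therefore has relative error at most $3\eps'(1+(p+1)^d)e^{R+2B}$. This is at most $\eps$ if the exponent in $\eps'=\eps^C$ is large enough. Computing the coefficients one variable at a time and integrating against $\omega$ takes $O(p^{d+1})$ operations per layer.
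\end{proof}

The cost of finding the fixed subanalytic functions and the effect of rounding are not part of this count.

\section{Applications}\label{sec:app}

\subsection{Bayesian inversion}
Consider data $\delta=\mathcal G(y)+\eta\in\R^m$ with noise $\eta\sim\mathcal N(0,\Sigma)$.

\begin{corollary}\label{cor:bayes}
Let the prior be supported in a compact box in $\R^d$. Suppose that its density on the box and $\mathcal G$ extend to real analytic functions near the box. Then Theorems~\ref{thm:all} and~\ref{thm:main} and Proposition~\ref{prop:cost} hold for the posterior, with one constant $C$ for all $\delta\in\R^m$ and all positive definite $\Sigma$.
\end{corollary}

\begin{proof}
Let $\rho$ be the prior density and let $V=\frac12(\delta-\mathcal G)^\top\Sigma^{-1}(\delta-\mathcal G)$, both extended by zero outside the box. This is a subanalytic family with $\vartheta=(\delta,\Sigma)$, and $0<Z<\infty$.
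\end{proof}

If $\mathcal G$ is semialgebraic, a Gaussian prior on all of $\R^d$ can be included in $V$. Then (S) holds, and Theorem~\ref{thm:main} is uniform in the prior mean and covariance as well.

\subsection{The Darcy problem}
Let $u(y)\in H_0^1$ solve $-\operatorname{div}(a(y)\nabla u)=b$ on a bounded domain, and let $\mathcal G(y)$ consist of finitely many bounded linear functionals of $u(y)$.

For $a(y)=\exp(\sum_{i=1}^da_iy_i)$ with $a_i\in L^\infty$, the map $\mathcal G$ is real analytic on $\R^d$, because inversion of operators is analytic. Corollary~\ref{cor:bayes} applies to the Gaussian prior restricted to any fixed box, for any number and position of the sensors.

For the unrestricted Gaussian prior we obtain uniformity on average over the data, but no rate. If $\delta$ is drawn from the model, the expected posterior mass outside a box equals the prior mass outside it, for every $\Sigma$. Choosing the box first shows that any prescribed expected total variation error is reached with a size independent of $\Sigma$.

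Now let $a(y)$ be affine in $y$ and uniformly positive on a box carrying the uniform prior. Replace $u$ by a Galerkin approximation with $n_h$ unknowns. By Cramer's rule, $V$ is a quotient of polynomials of degree at most $2n_h$. Thus (S) holds, and $C\le(n_h+2)^{c(d)}$. This bound is independent of the data, the noise, the number of observations and the contrast of the coefficient.

\subsection{Moments and marginals}
Let (A) hold and let $Q$ be subanalytic and $\pi$-integrable. Replacing $\rho$ by $\rho\max\{\pm Q,0\}$ gives families of the same kind. Proposition~\ref{prop:cost} therefore yields the expectations of the positive and negative parts of $Q$ with relative error $O(\eps)$, at an online cost independent of $\vartheta$. A part with zero expectation produces no charts. This covers moments and the probabilities of subanalytic events, however rare.

For $d\ge2$, marginals are obtained by making $y_i$ a component of $\vartheta$. Every finite positive value of the $i$-th marginal density is then computed with relative error $O(\eps)$, uniformly in $y_i$.

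\section{Conclusion}
In fixed dimension, the posteriors of an analytic model on a compact box have layered polynomial representations whose size is polylogarithmic in the inverse accuracy and independent of the noise and the data. The coordinates that achieve this use the potential as the radial variable and are logarithmic near the walls of a cell decomposition. Subanalytic transports alone cannot give this uniformity.

The following questions remain open.
\begin{itemize}
\item Analysis: can the factor $(\log\log\eps^{-1})^d$ be removed, and is there a uniform rate for unrestricted Gaussian priors with the log-normal Darcy model?
\item Computation: can the charts be found adaptively from point values of the target, with constants small enough for practical use?
\end{itemize}

\end{document}
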